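# SHARP CONVERGENCE RATES OF THE AVERAGED SUBGRADIENT METHOD FOR CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged subgradient method of Butnariu and Resmerita for convex programs in $\mathbb R^n$ which have solutions and a feasible set with nonempty interior. We prove that the method converges almost surely even if its integral is replaced by one random sample. The positive parts of the objective errors are summable with power $n+2$, and with power $n+1$ under Slater's condition. If Slater's condition holds, the solution set is bounded and the optimal value exceeds the unconstrained infimum, then the last iterate of the original method has error $o(k^{-1/(n+1)})$. For $n\ge2$ these exponents are optimal, and a nonincreasing positive sequence $\varepsilon_k$ is an eventual lower bound for the errors in some problem of the last kind if and only if $\sum_k(\varepsilon_k^{n+1}/k)^{1/2}<\infty$. The conjectured geometric convergence of the method fails, for suitable initial points, on every problem satisfying Slater's condition whose solution set has empty interior.

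**Keywords:** Constrained optimization problem, Subgradient projection, Rate of convergence, Last iterate.

**Mathematics Subject Classifications:** 90C25, 90C30, 65K05

## 1. Introduction

This paper is concerned with the speed at which the *averaged subgradient method for optimization* (ASMO) solves the problem

$$\min f(x)\quad\text{such that}\quad f_i(x)\le0,\ i\in I.\tag{1.1}$$

Here $I$ is nonempty and finite, and $f,f_i:\mathbb R^n\to\mathbb R$ are convex, possibly nondifferentiable. We write $S$ for the feasible set, $X^*$ for the solution set, $f^*$ for the optimal value, and $[a]_+=\max\{a,0\}$. Our standing assumptions are:

(i) $X^*$ is nonempty;

(ii) $S$ has interior points.

Some results also require one or both of the following:

(iii) (Slater's condition) Some point $\hat x$ satisfies $f_i(\hat x)<0$ for all $i\in I$;

(iv) $X^*$ is bounded and $\inf_{\mathbb R^n}f<f^*$.

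Condition (iii) implies (ii), but not conversely. The inequality in (iv) says that removing the constraints lowers the optimal value.

The ASMO was introduced by Butnariu and Resmerita [3] and is related to the expected projection method [2]. It treats (1.1) as the system

$$f_i(x)\le0,\ i\in I,\qquad f(x)-f(y)\le0,\ y\in S,\tag{1.2}$$

and averages the subgradient projections associated with these inequalities. It needs neither $f^*$ nor projections onto $S$, but each step involves an integral over $S$. Theorem 1 of [3] states that, under (i) and (ii), the iterates converge to a solution. It gives no rate. In [3, Section 4] the authors conjecture, on experimental grounds, that the convergence is geometric. They also record R. Schultz's question of whether the integral can be replaced by cheaper estimates.

We know of no later work determining the rate of the ASMO. The closest results concern random and averaged projections for general systems of convex inequalities; see Polyak [8], Necoara, Richtárik and Patrascu [6], and Necoara and Nedić [5]. The linear rates in [5], [6] require a regularity condition which (1.2) need not satisfy. Without such a condition, Renegar and Zhou [9, Theorem 2.1] show that $O(\Gamma^{-1}\varepsilon^{-2})$ random steps suffice, in expectation, to satisfy all but a fraction $\Gamma$ of the inequalities within $\varepsilon$. A volume estimate of the kind used in [4] turns this, for (1.2), into a bound of order $\varepsilon^{-(n+2)}$ on the time needed to visit a point of accuracy $\varepsilon$. Thus the exponent $n+2$ is what existing techniques give, and they do not control the last iterate.

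Our results are as follows.

- In Section 2 we prove convergence under (i) and (ii) when the integral is computed with a relative error bounded by a constant less than one, or is estimated from a single sample. We obtain the exponent $n+2$ in this generality and lower it to $n+1$ under (iii).
- In Section 3 we prove that, under (iii) and (iv), the last iterate of the original method has error $o(k^{-1/(n+1)})$, and in fact satisfies a stronger summability condition. Its distance to $S$ is $O(k^{-2/3})$.
- In Section 4 we show that, for $n\ge2$, this summability condition describes exactly how slow the method can be. We also show that both exponents are optimal, and that neither (iii) nor (iv) can be omitted from the last iterate theorem. Finally, we disprove the conjecture of [3].

The form of the summability condition has a precedent in the work of Siegel and Wojtowytsch [12], who characterize the decay of convex gradient flows in finite dimension by the integrability of a square root. Comparing the iterates with nonoptimal points is a standard device in last iterate analysis [1], [11]. The new ingredient here is a balance between the volumes and the diameters of the feasible level sets, established in the Appendix.

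Our bounds describe this particular method. Methods with prescribed step sizes have exponents independent of $n$ under their own hypotheses [1], [7]. We do not treat the algorithm for Nash equilibria proposed in [3].

## 2. Convergence analysis of the averaged subgradient method with inexact coefficients

We consider the following procedure.

**Step 0:** Fix $x^0\in\mathbb R^n$ and weights $p_i>0$, $i\in I$, with sum one. Fix a continuous function $\varphi:\mathbb R^n\to(0,\infty)$ which is integrable over $S$. Let $\mu$ be the probability measure on $S$ with density proportional to $\varphi$.

**Step (k+1):** (a) Take $\gamma^k\in\partial f(x^k)$ and a *coefficient* $\psi_k\ge0$. Put $\theta_k=\psi_k/\|\gamma^k\|^2$, with $\theta_k=0$ if $\gamma^k=0$.

(b) For each $i$ in $I_k=\{i:f_i(x^k)>0\}$, take $\gamma^{k,i}\in\partial f_i(x^k)$. Put

$$w^k=x^k-\sum_{i\in I_k}p_i\frac{f_i(x^k)}{\|\gamma^{k,i}\|^2}\gamma^{k,i},\qquad x^{k+1}=\frac{x^k+w^k}2-\frac12\theta_k\gamma^k.\tag{2.1}$$

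The ASMO of [3] is the case of *exact* coefficients, $\psi_k=\int_S[f(x^k)-f(y)]_+\,d\mu(y)$. For $t\ge0$ define

$$K(t)=\{y\in S:f(y)\le f^*+t\},\qquad\Phi(t)=\int_S[f^*+t-f(y)]_+\,d\mu(y),$$

and put $t_k=[f(x^k)-f^*]_+$. The exact coefficient equals $\Phi(t_k)$. The function $\Phi$ is convex and nondecreasing, and

$$\tfrac t2\,\mu(K(t/2))\le\Phi(t)\le t\,\mu(K(t))\le t.\tag{2.2}$$

We allow random coefficients. In that case $\{\mathcal F_k\}$ is a filtration such that $x^k,\gamma^k,\gamma^{k,i}$ are $\mathcal F_k$-measurable and $\psi_k$ is $\mathcal F_{k+1}$-measurable. The coefficients are called *admissible* if, for some constant $\beta\in(0,1]$ and all $k$,

$$0\le\psi_k\le(2-\beta)t_k,\qquad \mathbb E[\psi_k\mid\mathcal F_k]\ge\beta\,\Phi(t_k).\tag{2.3}$$

There are two main examples, neither of which requires knowing $f^*$.

- *Proportional* coefficients are deterministic and satisfy $|\psi_k-\Phi(t_k)|\le(1-\beta)\Phi(t_k)$. They include the exact ones.
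- *Sampled* coefficients are $\psi_k=[f(x^k)-f(y^k)]_+$, where $y^k$ is drawn from $\mu$ independently of $\mathcal F_k$. They are admissible with $\beta=1$.

The next result contains [3, Theorem 1] and answers Schultz's question.

**Theorem 1.** *Suppose that* (i) *and* (ii) *hold and that the coefficients are admissible. Then, for any $x^0$, the sequence $\{x^k\}$ is well defined, converges almost surely to a solution of* (1.1)*, and satisfies*

$$\mathbb E\sum_{k=0}^\infty\Big(t_k^{n+2}+\sum_{i\in I}[f_i(x^k)]_+^2\Big)<\infty.\tag{2.4}$$

*If* (iii) *also holds, then*

$$\mathbb E\sum_{k=0}^\infty t_k^{n+1}<\infty.\tag{2.5}$$

**Proof:** In all proofs we assume that $f^*=0$. The letters $c,C$ denote positive constants whose values may change but do not depend on the iteration or level under consideration.

For $i\in I_k$ the point $x^k$ does not minimize $f_i$, so $\gamma^{k,i}\ne0$ and (2.1) makes sense. Put

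$$A_k=\sum_{i\in I_k}p_i\frac{f_i(x^k)^2}{\|\gamma^{k,i}\|^2},\qquad e_k=\operatorname{dist}(x^k,S),\qquad s_k=\tfrac12\theta_k\|\gamma^k\|.$$

The point $w^k$ is a convex combination of $x^k$ and of its projections onto half spaces containing $S$. Hence $\|w^k-x^k\|\le e_k$, and

$$\|w^k-y\|^2\le\|x^k-y\|^2-A_k,\qquad y\in S.\tag{2.6}$$

The subgradient inequality gives

$$\|x^k-\theta_k\gamma^k-y\|^2\le\|x^k-y\|^2-2\theta_k(f(x^k)-f(y))+\theta_k\psi_k .$$

Since $x^{k+1}$ is the midpoint of $w^k$ and $x^k-\theta_k\gamma^k$, we obtain

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\tfrac12A_k-\theta_k\big(f(x^k)-f(y)-\tfrac12\psi_k\big),\qquad y\in S,\tag{2.7}$$

$$\|x^{k+1}-x^k\|\le\tfrac12e_k+s_k.\tag{2.8}$$

Fix $z\in X^*$ and put $d_k=\|x^k-z\|$. If $t_k=0$, then $\theta_k=0$. If $t_k>0$, then $\gamma^k\ne0$ and $t_k-\psi_k/2\ge\beta t_k/2$. In both cases

$$d_{k+1}^2\le d_k^2-\tfrac12A_k-\tfrac\beta2\theta_kt_k.\tag{2.9}$$

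Thus the distance from $x^k$ to any solution is nonincreasing.

Let $B$ be a closed ball centered at $z$ which contains $x^0$ and a ball $B_0\subset S$ of radius $\rho>0$. It contains all the iterates and their projections $P_Sx^k$ onto $S$. Let $L>0$ bound the norms of the subgradients of $f$ and of the $f_i$ on $B$, and let $M\ge1$ bound $f$ on $B$. From (2.3) and (2.9),

$$\mathbb E[d_k^2-d_{k+1}^2\mid\mathcal F_k]\ge\tfrac12A_k+\frac{\beta^2}{2L^2}\,t_k\Phi(t_k).\tag{2.10}$$

**Claim 1.** For $0<t\le M$ we have $\Phi(t)\ge ct^{n+1}$. Moreover, $\Phi(t)\ge ct^n\|y-z\|$ for all $y\in K(2t)\cap B$.

By convexity,

$$K(t)\cap B\ \text{ contains the ball }\ z+\tfrac tM(B_0-z),\ \text{ of radius }\rho t/M.\tag{2.11}$$

Since $\varphi$ is bounded away from zero on $B$, the first assertion follows from (2.2) and from (2.11) at level $t/2$. The convex set $K(t/2)\cap B$ also contains the segment from $z$ to $z+(y-z)/4$. By part (a) of the Proposition in the Appendix, its volume is at least $ct^{n-1}\|y-z\|$. This proves the claim.

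Summing (2.10), and using Claim 1 and $A_k\ge p_i[f_i(x^k)]_+^2/L^2$, we get (2.4). Therefore, almost surely, $t_k\to0$ and $[f_i(x^k)]_+\to0$ for each $i$, so every accumulation point of $\{x^k\}$ is a solution. The distances to such a point are nonincreasing, and hence the whole sequence converges to it.

From now on assume (iii). The next claim rests on the classical error bound argument of Robinson [10].

**Claim 2.** There is $\kappa\in(0,1]$ such that, with $q=(1-\kappa/2)^{1/2}$,

$$A_k\ge\kappa e_k^2,\qquad e_{k+1}\le qe_k+s_k.\tag{2.12}$$

Let $\eta=-\max_if_i(\hat x)>0$ and $H=\max_i[f_i(x^k)]_+$. The point $(\eta x^k+H\hat x)/(\eta+H)$ is feasible, so $e_k\le H\|x^k-\hat x\|/\eta\le CH$. Since $A_k\ge H^2\min_ip_i/L^2$, the first inequality follows. By (2.6) with $y=P_Sx^k$, the squared distance from $(x^k+w^k)/2$ to $S$ is at most $e_k^2-A_k/2\le q^2e_k^2$. This gives the second inequality.

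To prove (2.5), suppose that $t_k>0$ and note that $t_k\le Ld_k$. There are two cases.

If $e_k\ge t_k/(2L)$, then $A_k\ge ct_k^2\ge ct_k^{n+1}d_k$, because $t_k$ and $d_k$ are bounded.

If $e_k<t_k/(2L)$, then $y=P_Sx^k$ lies in $K(2t_k)$ and $\|y-z\|\ge d_k/2$. Claim 1 then gives $t_k\Phi(t_k)\ge ct_k^{n+1}d_k$.

In both cases the right side of (2.10) is at least $ct_k^{n+1}d_k$. As $d_k^2-d_{k+1}^2\le2d_k(d_k-d_{k+1})$, we conclude that

$$\mathbb E[d_k-d_{k+1}\mid\mathcal F_k]\ge ct_k^{n+1}.$$

This also holds when $t_k=0$, and summation gives (2.5). $\square$

Theorem 1 yields rates for the means $\bar x^k=k^{-1}\sum_{j<k}x^j$. If $\sum_jt_j^\alpha<\infty$ with $\alpha>1$, then Hölder's inequality, applied to the tails of the series, gives $k^{-1}\sum_{j<k}t_j=o(k^{-1/\alpha})$. By convexity it follows that, almost surely,

$$[f(\bar x^k)-f^*]_+=o(k^{-1/(n+2)}),\qquad [f_i(\bar x^k)]_+=o(k^{-1/2}).$$

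Under (iii) the first bound improves to $o(k^{-1/(n+1)})$.

## 3. Convergence analysis of the last iterate

The values $f(x^k)$ need not be monotone, so Theorem 1 does not give a rate for $x^k$ itself. We now estimate the largest error occurring from step $k$ onward,

$$R_k=\sup_{l\ge k}\max\{|f(x^l)-f^*|,\ \operatorname{dist}(x^l,S)\}.$$

**Theorem 2.** *Suppose that* (i)*,* (iii) *and* (iv) *hold and that the coefficients are exact or, more generally, proportional. Then, for any $x^0$,*

$$\sum_{k=1}^\infty\Big(\frac{R_k^{n+1}}k\Big)^{1/2}<\infty.\tag{3.1}$$

*In particular, $R_k=o(k^{-1/(n+1)})$. Moreover, $\operatorname{dist}(x^k,S)=O(k^{-2/3})$.*

**Proof:** We keep the notation of Section 2 and take $z=\lim x^k$, so that $d_k\to0$. Since $X^*$ is bounded, all the sets $K(\tau)$ are compact. Choose $x_-$ with $f(x_-)=-\sigma<0$, and take $B$ large enough to contain $x_-$ and $K(1)$.

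**Claim 3.** We have $s_k\le C\Phi(t_k)$ and, for $0<\tau\le1$,

$$c\tau\operatorname{vol}K(\tau)\le\Phi(\tau/4)\le\Phi(\tau)\le C\tau\operatorname{vol}K(\tau),\qquad\Phi(\tau)\le C\tau^2.\tag{3.2}$$

If $t_k>0$, then $\langle\gamma^k,x^k-x_-\rangle\ge\sigma$, and so $\|\gamma^k\|\ge\sigma/\operatorname{diam}B$. Together with $\psi_k\le2\Phi(t_k)$, this gives the bound on $s_k$.

By convexity,

$$z+\tfrac18(K(\tau)-z)\subset K(\tau/8).\tag{3.3}$$

The first chain in (3.2) follows from (3.3) and (2.2), since $\varphi$ lies between two positive constants on $B$.

For the last inequality, put

$$Q=\{y\in B:f(y)\le\tau\},\qquad\lambda=\frac{\sigma}{\sigma+2\tau},\qquad Q'=x_-+\lambda(Q-x_-).$$

On $Q'$ we have $f\le\lambda\tau-(1-\lambda)\sigma<0$. Hence $Q'\subset Q$ and $Q'$ does not meet $S$. It follows that $\operatorname{vol}K(\tau)\le(1-\lambda^n)\operatorname{vol}Q\le C\tau$, which proves the claim.

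For $j\ge0$ put

$$\tau_j=2^{-j},\qquad u_j=\operatorname{diam}K(\tau_j),\qquad D_j=\max_{y\in K(\tau_j)}\operatorname{dist}(y,K(\tau_j/8)).$$

Let $T_j$ be the least positive integer such that $t_k\le\tau_j$ for all $k\ge T_j$. It is finite by Theorem 1.

**Claim 4.** For all sufficiently large $j$,

$$T_{j+1}-T_j\le C\Big(j+\frac{(D_j+\tau_j)^2}{\tau_j\Phi(\tau_j/4)}\Big).\tag{3.4}$$

Write $\tau=\tau_j$. Fix an integer $C_0\geq 1$ with $q^{C_0}\le1/4$, and put $m=T_j+C_0j$, so that $q^{m-T_j}\le\tau^2$. By (2.12), Claim 3 and (2.8),

$$e_k+\psi_k+\|x^{k+1}-x^k\|\le C\tau^2,\qquad k\ge m.\tag{3.5}$$

Put $\delta=\min\{1,1/(4L)\}$. We first show that, for large $j$, for $k\ge m$ and for $\alpha\in\{\tau/4,\tau\}$,

$$t_k\le\alpha+\psi_k\quad\Longrightarrow\quad x^k\text{ and }x^{k+1}\text{ are within }\delta\tau\text{ of }K(\alpha).\tag{3.6}$$

Indeed, by (3.5), the point $y=P_Sx^k$ then satisfies $f(y)\le\alpha+C_1\tau^2$ for a constant $C_1$. Therefore

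$$z+\frac\alpha{\alpha+C_1\tau^2}(y-z)\in K(\alpha),$$

and this point is within $4C_1\tau d_m$ of $y$. Using (3.5) again, both $x^k$ and $x^{k+1}$ are within $C\tau(\tau+d_m)$ of $K(\alpha)$. Since $m\to\infty$ as $j\to\infty$, we have $\tau+d_m\to0$, and (3.6) follows.

Next we bound the time needed to reach the level $\tau/4$. Since $t_m\le\tau$, (3.6) provides $y\in K(\tau/8)$ with $\|x^m-y\|\le D_j+\tau$. If $j$ is large, $k\ge m$ and $t_k>\tau/4$, then

$$f(x^k)-f(y)-\tfrac12\psi_k\ge\frac\tau{16},\qquad\theta_k\ge\frac{\beta\,\Phi(\tau/4)}{L^2}.$$

By (2.7), the first index $m'\ge m$ with $t_{m'}\le\tau/4$ therefore satisfies

$$m'-m\le\frac{16L^2(D_j+\tau)^2}{\beta\tau\Phi(\tau/4)}.$$

Finally, we show by induction that $\operatorname{dist}(x^k,K(\tau/4))\le\delta\tau$ for all $k\ge m'$. For $k=m'$ this follows from (3.6). Suppose it holds for $k$. If $t_k\le\tau/4+\psi_k$, then (3.6) gives it for $k+1$. Otherwise, (2.7), with $y$ the projection of $x^k$ onto $K(\tau/4)$, shows that the distance does not increase.

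Consequently, $t_k\le\tau/4+L\delta\tau\le\tau/2$ for all $k\ge m'$. Thus $T_{j+1}\le m'$, and Claim 4 is proved.

Now apply part (b) of the Proposition to $K(\tau_j)\supset K(\tau_j/8)$ with $r=\rho\tau_j/M$. Its hypotheses hold by (2.11) and (3.3). Combining it with (3.2) and (3.4), and using $j\tau_j^n\le1$, we find

$$\tau_j^{n+1}(T_{j+1}-T_j)\le C\big[(\sqrt{u_j}-\sqrt{u_{j+3}})^2+\tau_j\big]$$

for large $j$. The sequence $\{u_j\}$ is nonincreasing, so taking square roots and telescoping gives

$$\sum_j\tau_j^{(n+1)/2}(T_{j+1}-T_j)^{1/2}<\infty.\tag{3.7}$$

Let $\bar t_k=\sup_{l\ge k}t_l$. For each $k\ge T_0$, either $\bar t_k=0$, or $T_j\le k<T_{j+1}$ for some $j$, in which case $\bar t_k\le\tau_j$. Also,

$$\sum_{T_j\le k<T_{j+1}}k^{-1/2}\le2(T_{j+1}-T_j)^{1/2}.$$

Hence (3.7) implies

$$\sum_{k\ge1}(\bar t_k^{\,n+1}/k)^{1/2}<\infty.\tag{3.8}$$

It remains to estimate $e_k$. By (3.2),

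$$\tau_j\Phi(\tau_j/4)\ge c\,\Phi(\tau_j)^{3/2},\qquad j\le\tau_j^{-3}\le C\Phi(\tau_j)^{-3/2}.$$

Since $D_j$ is bounded, (3.4) yields $T_{j+1}-T_j\le C\Phi(\tau_j)^{-3/2}$. Convexity of $\Phi$ gives $\Phi(\tau_{j+1})\le\Phi(\tau_j)/2$, so summing we obtain $T_{j+1}\le C\Phi(\tau_j)^{-3/2}$. For $T_j\le k<T_{j+1}$ it follows that $s_k\le C\Phi(\tau_j)\le Ck^{-2/3}$, while $s_k=0$ if $\bar t_k=0$. By (2.12), $e_k=O(k^{-2/3})$.

As $f(x^k)\ge-Le_k$, we have $R_k\le\bar t_k+Ck^{-2/3}$. Because $2(n+1)/3>1$, (3.8) implies (3.1). Lastly, $R_k$ is nonincreasing, so

$$\sqrt k\,R_k^{(n+1)/2}\le C\sum_{k/2\le l\le k}(R_l^{n+1}/l)^{1/2}\longrightarrow0.\qquad\square$$

## 4. Worst case problems and the behavior of ASMO

Throughout this section the coefficients are exact, so the results concern the original algorithm of [3].

**Theorem 3.** *Let $n\ge2$. The following statements hold with $S$ a unit cube, $\varphi\equiv1$ and equal weights.*

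(a) *Let $\{\varepsilon_k\}_{k\ge1}$ be positive and nonincreasing, with $\sum_k(\varepsilon_k^{n+1}/k)^{1/2}<\infty$. There is a problem with affine constraints, satisfying* (i)*,* (iii) *and* (iv)*, and an ASMO sequence such that $f(x^k)-f^*\ge\varepsilon_k$ for all large $k$.*

(b) *Let $0<\alpha<n+2$. There is a problem satisfying* (i)*,* (ii) *and* (iv)*, and an ASMO sequence such that $\sum_kt_k^\alpha=\infty$.*

(c) *Let $\varepsilon_k\to0$ be arbitrary. There is a problem with affine constraints, satisfying* (i) *and* (iii)*, and an ASMO sequence such that $f(x^k)-f^*\ge\varepsilon_k$ for infinitely many $k$.*

**Proof:** Each cube is described by $2n$ constraints, each with weight $p=1/(2n)$. For (a) and (b) we take

$$S=J\times[0,1]^{n-1},\qquad f(x)=g(x_1)+x_2+\dots+x_n,\qquad x^0=(\xi_0,0,\dots,0).$$

Here $J$ is an interval of length one containing $0$, and $g\ge0$ is convex with $g(0)=0$. The constraints on $x_l$, $l\ge2$, are $-x_l\le0$ and $x_l-1\le0$. Then $f^*=0$ and (iv) holds.

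Write

$$\xi_k=x_1^k,\qquad G_k=g(\xi_k),\qquad\gamma^k=(g_k',1,\dots,1).$$

By induction, for $l\ge2$ we have $x_l^k\le0$ and $x_l^{k+1}=(1-p/2)x_l^k-\theta_k/2$. Hence $t_k\le G_k$ and $\theta_k\le\Phi(G_k)/(g_k'^2+n-1)$. By (2.2),

$$\Phi(t)\le t^n\operatorname{length}\{\xi\in J:g(\xi)\le t\}\le t^2,\qquad0\le t\le1.\tag{4.1}$$

**Claim 5.** If $0<G_0\le p/4$ and $(1-p/4)G_k\le G_{k+1}\le G_k$ for all $k$, then $t_k\ge G_k/2$ for all $k$.

Put $\zeta_k=-\sum_{l\ge2}x_l^k$, so that $f(x^k)=G_k-\zeta_k$ and $\zeta_0=0$. If $\zeta_k\le G_k/2$, then

$$\zeta_{k+1}\le(1-p/2)\zeta_k+\tfrac12G_k^2\le\tfrac12(1-p/4)G_k\le\tfrac12G_{k+1}.$$

The claim follows by induction.

*Proof of* (a). Let $J=[0,1]$, described by $-x_1\le0$ and $x_1-1\le0$. Let $\tau_j=2^{-j}$, and let $N_j$ be the number of indices $k$ with $\varepsilon_k>\tau_j$. This number is finite. Since $\sqrt N\le\sum_{k=1}^Nk^{-1/2}$,

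$$\sum_j(\tau_j^{n+1}N_j)^{1/2}\le\sum_kk^{-1/2}\sum_{j:\,\tau_j<\varepsilon_k}\tau_j^{(n+1)/2}\le2\sum_k(\varepsilon_k^{n+1}/k)^{1/2}<\infty.$$

Therefore the numbers

$$b_j=\sum_{l=0}^j(3/4)^{j-l}\big(\tau_l^{n+1}(N_{l+3}+1)\big)^{1/2}$$

are summable. Put

$$v_j=\sum_{l\ge j}b_l,\qquad u_j=v_j^2,\qquad m_j=\frac{\tau_j-\tau_{j+1}}{u_j-u_{j+1}}=\frac{\tau_j}{2b_j(v_j+v_{j+1})}.$$

We have $b_{j+1}\ge\frac34b_j$, and thus $v_{j+1}\ge\frac34v_j$. It follows that $m_{j+1}\le\frac89m_j$. Also $u_jm_j^2\le\tau_j^2/(4b_j^2)$.

Choose $j_0$ with $u_{j_0}\le1$ and $\tau_{j_0}\le p/4$. Let $g$ vanish on $(-\infty,0]$, interpolate linearly the values $g(u_j)=\tau_j$ for $j\ge j_0$, and have slope $m_{j_0}$ beyond $u_{j_0}$. Since the slopes $m_j$ decrease, $g$ is convex and nondecreasing.

Take $\xi_0=u_{j_0}$. As long as $0<\xi_k\le\xi_0$, we have $\xi_{k+1}=\xi_k-\theta_kg_k'/2$, and so

$$0\le G_k-G_{k+1}\le\tfrac12\theta_kg_k'^2\le\tfrac12G_k^2\le\tfrac p8G_k.\tag{4.2}$$

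In particular $G_{k+1}>0$, whence $0<\xi_{k+1}\le\xi_0$. Thus (4.2) holds for all $k$ and Claim 5 applies. By Theorem 1, $G_k\to0$.

For $j\ge j_0$ let $k_j$ be the first index with $G_k<\tau_j$. By (4.2), $G_{k_j}\ge\frac34\tau_j$. For $k\ge k_j$ we have $g_k'\le m_j$, and $\theta_k\le\tau_j^nu_j$ by (4.1). Hence

$$G_k-G_{k+1}\le\frac{\tau_j^{n+2}}{8b_j^2},\qquad k\ge k_j.$$

Between $k_j$ and $k_{j+1}$ the value $G_k$ falls by at least $\tau_j/4$. Therefore

$$k_{j+1}\ge2b_j^2/\tau_j^{n+1}>N_{j+3}.$$

For $k_{j+1}\le k<k_{j+2}$ we conclude that $t_k\ge G_k/2\ge\tau_{j+3}\ge\varepsilon_k$.

*Proof of* (b). Choose an integer $a\ge2$ with $n+2-2/a\ge\alpha$, and put $b=a(n+2)-2$. Let $g(\xi)=\xi^a$ for $\xi\ge0$ and $g(\xi)=-\xi$ for $\xi<0$.

Let $J=[-1,0]$, described by $-1-x_1\le0$ and $h(x_1)\le0$. Here $h$ vanishes on $(-\infty,0]$, equals $\exp(-\xi^{-b})$ on $(0,1/2]$, and is continued along its tangent. It is convex, because $\xi^b\le b/(b+1)$ on $(0,1/2]$.

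Now (4.1) gives $\Phi(t)\le t^{n+1}$. For $0<\xi_k\le1/2$ we have $h(\xi_k)/h'(\xi_k)=\xi_k^{b+1}/b$, and thus

$$0\le\xi_k-\xi_{k+1}=\frac p{2b}\xi_k^{b+1}+\frac a2\theta_k\xi_k^{a-1}\le a\,\xi_k^{b+1}.$$

If $\xi_0>0$ is small enough, the $\xi_k$ remain positive, the hypotheses of Claim 5 hold, and

$$\xi_{k+1}^{-b}\le\xi_k^{-b}(1-a\xi_k^b)^{-b}\le\xi_k^{-b}+C.$$

Hence $t_k\ge\xi_k^a/2\ge c(k+1)^{-a/b}$. Since $\alpha a/b\le1$, the series $\sum_kt_k^\alpha$ diverges.

*Proof of* (c). Let $a_j=4^{-j}$ for $j\ge1$, and choose integers $N_j\ge j$ such that $\varepsilon_k\le a_j^3/64$ for all $k\ge N_j$. Put $\lambda_1=1$ and $\lambda_{j+1}=2^{-N_j-2}\lambda_j$. Take $S=[0,1]^n$ with its usual affine constraints, and

$$g(\xi)=\sup_{j\ge1}\lambda_j(\xi-a_j),\qquad f(x)=\max\{x_2-x_1,\ g(x_1)\}.$$

The function $g$ vanishes for $\xi\le0$. For $\xi>0$ the supremum is positive and attained. Thus $f^*=0$ and $X^*=\{x\in S:x_1=x_2=0\}$.

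Start from $x^0=(\frac12,\frac34,0,\dots,0)$ and always let $\gamma^k$ be the gradient of an active affine piece of $f$. Suppose that $0<x_1^k<x_2^k<1$ and that the other coordinates vanish. Then $x^k\in S$, and the step is of one of the following types.

- Type $0$ uses the piece $x_2-x_1$. It increases $x_1$, and decreases $x_2-x_1$ by at most one half of its value.
- Type $i\ge1$ uses the piece $\lambda_i(x_1-a_i)$. It changes only $x_1$, decreasing it by $\Phi(t_k)/(2\lambda_i)\le(x_1^k-a_i)/2$.

Also $\|x^{k+1}\|\le\|x^0\|<1$ by (2.9). So the supposition holds for every $k$, and $x^k\to0$ by Theorem 1.

Fix $j$. Until a step of type greater than $j$ is taken, the quantity $x_1^k-a_j$ is at worst halved at each step, so $x_1^k-a_j\ge2^{-k-2}$. Since $x^k\to0$, such a step does occur. Let the first one be taken from $x^k$ and have type $i>j$, and write $\xi=x_1^k$. Then

$$2^{-k-2}\lambda_j\le\lambda_j(\xi-a_j)\le\lambda_i(\xi-a_i)\le\lambda_{j+1},$$

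and hence $k\ge N_j$.

We have $t_k=g(\xi)=\lambda_i(\xi-a_i)\ge\lambda_ia_j/2$. By convexity of $g$, the set $\{y\in S:y_2\le y_1\le\xi/2\}$ lies in $K(t_k/2)$. Its measure is $\xi^2/8\ge a_j^2/8$, so $\Phi(t_k)\ge t_ka_j^2/16$. Consequently,

$$f(x^{k+1})\ge x_2^{k+1}-x_1^{k+1}\ge\frac{\Phi(t_k)}{2\lambda_i}\ge\frac{a_j^3}{64}\ge\varepsilon_{k+1}.$$

As $j$ is arbitrary and $k\ge j$, this proves (c). $\square$

Theorems 2 and 3(a) together describe the worst case for $n\ge2$. *A nonincreasing positive sequence $\{\varepsilon_k\}$ is an eventual lower bound for $f(x^k)-f^*$, for some ASMO sequence of some problem satisfying* (i)*,* (iii) *and* (iv)*, if and only if*

$$\sum_k(\varepsilon_k^{n+1}/k)^{1/2}<\infty.$$

For example, with $\lambda\ge0$, the sequence $(k\log^\lambda(k+1))^{-1/(n+1)}$ is such a bound exactly when $\lambda>2$.

Taking $\varepsilon_k=k^{-1/\alpha}$ with $0<\alpha<n+1$ shows that the exponent in (2.5) cannot be lowered. Part (b) shows the same for the exponent $n+2$ in (2.4), and also that (iii) cannot be weakened to (ii) in Theorem 2. By part (c), without (iv) the last iterate has no guaranteed rate at all.

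We turn to the conjecture in [3, Section 4(i)] that $\limsup_k\|x^{k+1}-x^*\|/\|x^k-x^*\|<1$, where $x^*=\lim x^k$.

**Theorem 4.** *Suppose that* (i) *and* (iii) *hold. Let $\{x^k\}$ be an ASMO sequence with $x^0\notin X^*$ and limit $x^*$, and put $d_k=\|x^k-x^*\|$.*

(a) *If $X^*$ has empty interior, then $d_k>0$ for all $k$, and*

$$\text{either}\quad\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}<1\quad\text{or}\quad\lim_{k\to\infty}\frac{d_{k+1}}{d_k}=1.$$

*Every solution has a neighborhood $U$ such that the second alternative holds whenever $x^0\in(U\cap S)\setminus X^*$.*

(b) *If $X^*$ has nonempty interior and, on each bounded set,*

$$\operatorname{dist}(x,X^*)\le C\big([f(x)-f^*]_++\operatorname{dist}(x,S)\big),$$

*then there is $\lambda<1$ such that $d_{k+1}\le\lambda d_k$ for all $k$.*

**Proof:** We use the inequalities of Section 2 with $z=x^*$.

(a) The convex set $X^*$ has measure zero. Hence $\nu_k:=\mu(K(t_k))\to0$, and $\Phi(t)<t$ for $t>0$. Since $t_k\le\|\gamma^k\|d_k$, it follows that $s_k\le\nu_kd_k/2$, and that $s_k<d_k/2$ when $d_k>0$. By (2.8) and $e_k\le d_k$, all the $d_k$ are positive. With $\omega_k=e_k/d_k$, we also get

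$$1\ge\frac{d_{k+1}}{d_k}\ge1-\frac{\omega_k+\nu_k}2.\tag{4.3}$$

Put $\delta=(1-q)/2$ and $q'=q/(1-\delta)<1$. Choose $k_0$ such that $\nu_k\le(1-q')\delta$ for all $k\ge k_0$. If $k\ge k_0$ and $\omega_k\le\delta$, then (2.12) and (4.3) give

$$\omega_{k+1}\le\frac{q\omega_k+\nu_k/2}{1-\delta}\le q'\omega_k+\nu_k\le\delta.$$

Thus, if $\omega_k\le\delta$ for one index $k\ge k_0$, this recursion holds from then on. In that case $\omega_k\to0$, and $d_{k+1}/d_k\to1$ by (4.3). Otherwise $\omega_k>\delta$ for all $k\ge k_0$, and (2.9) and (2.12) give $d_{k+1}^2\le(1-\kappa\delta^2/2)d_k^2$ for these $k$.

Now fix $\bar z\in X^*$. All sequences starting in the unit ball around $\bar z$ stay in that ball, so the same $L$, $\kappa$ and $q$ serve for all of them. They satisfy $t_k\le L\|x^0-\bar z\|$ for every $k$. Hence we may take $k_0=0$ when $x^0$ is close enough to $\bar z$. If $x^0$ is also feasible, then $\omega_0=0$ and the second alternative holds.

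(b) Here $\Phi(t)\ge\mu(X^*)t$ with $\mu(X^*)>0$. By (2.10), (2.12) and the hypothesis,

$$d_k^2-d_{k+1}^2\ge c(e_k^2+t_k^2)\ge c\operatorname{dist}(x^k,X^*)^2.$$

If $y$ is the solution nearest to $x^k$, then $\|x^*-y\|\le\|x^k-y\|$ by (2.9). Therefore $d_k\le2\operatorname{dist}(x^k,X^*)$, and the assertion follows. $\square$

We close with three remarks.

(1) The set $(U\cap S)\setminus X^*$ in Theorem 4(a) is never empty, because the interior of $S$ is dense in $S$. So the conjecture fails for every problem with a Slater point and a unique solution. This includes the test problems (P1)–(P3) of [3].

(2) The proof shows that, in case (a), geometric convergence occurs exactly when $\operatorname{dist}(x^k,S)/\|x^k-x^*\|$ is eventually bounded away from zero. The iterates must then approach their limit nontangentially from outside $S$. This is compatible with the experiments displayed in [3], which start far from the feasible set.

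(3) For sampled coefficients we have proved convergence, the summability estimates and the rates for the means, but no rate for the last iterate.

## 5. Appendix: An inequality for nested convex sets

The following result was used in Claim 1 and in the proof of Theorem 2. Its constants depend only on $n$.

**Proposition.** *Let $K\subset\mathbb R^n$ be a compact convex set containing a ball of radius $r>0$.*

(a) *If $K$ contains a simplex $E$ of dimension $m$, $1\le m\le n$, then $\operatorname{vol}K\ge c\,r^{n-m}\operatorname{vol}_mE$.*

(b) *Let $K'\subset K$ be nonempty, compact and convex. Put $u=\operatorname{diam}K$, $u'=\operatorname{diam}K'$ and $D=\max_{x\in K}\operatorname{dist}(x,K')$. If $u'\ge u/8$, then*

$$(D+r)^2r^{n-1}\le C\big[(\sqrt u-\sqrt{u'})^2+r\big]\operatorname{vol}K.$$

**Proof:** (a) Let $\Delta$ be the central $(n-m)$-dimensional section of the ball orthogonal to $E$. It is a single point if $m=n$. The set $(E+\Delta)/2$ lies in $K$, and its volume is $2^{-n}\operatorname{vol}_mE\cdot\operatorname{vol}_{n-m}\Delta$, where a point has $0$-dimensional volume one.

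(b) Choose $a,b\in K'$ with $\|a-b\|=u'$, and $x\in K$ with $\operatorname{dist}(x,K')=D$. Let $x'$ be the projection of $x$ onto the line through $a$ and $b$, and put $h=\|x-x'\|\le u$.

If $x'$ lies outside $[a,b]$, say beyond $b$, then $\|x'-b\|=\|x'-a\|-u'\le u-u'$. So in all cases $D\le h+u-u'$.

Apply (a) to the segment $[a,b]$ and, if $h>0$, to the triangle with vertices $a,b,x$. Since $u'\ge u/8$, we obtain

$$\operatorname{vol}K\ge c\,r^{n-2}u\,(h+r).$$

Consequently,

$$\frac{(D+r)^2r^{n-1}}{\operatorname{vol}K}\le Cr\,\frac{(u-u')^2+(h+r)^2}{u(h+r)}\le C\Big[\frac{(u-u')^2}u+r\,\frac{h+r}u\Big].$$

The conclusion follows from $(u-u')^2\le4u(\sqrt u-\sqrt{u'})^2$ and $h+r\le2u$. $\square$
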